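# Identifiability of Nonresonant Nonlinear Plants from One Maximum Hands-off Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.**We show that a single value function of maximum hands-off control can determine a nonlinear plant. We consider single-input control-affine plants of dimension at least three whose linearization is controllable and satisfies a generic nonresonance condition. The horizon may be any sufficiently short one, or an arbitrary one for almost every unstable linearization. If a second plant has the same value function near the origin, then its state matrix is a scalar multiple of the first. If the multiple is positive, the two plants have the same Taylor series up to the sign of the input, so analytic plants coincide. Positivity is needed because a linear plant and its time reversal share their value function. The result holds order by order. We also show that the value function is Lipschitz continuous near the origin, and that for short horizons generic quadratic terms destroy its convexity.

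**Key words:** Optimal control, sparse control, value function, identifiability, bang-bang control, nonlinear systems.

## 1 Introduction

A value function compresses a control problem into one scalar function of the state, and much of the model is usually lost on the way. For example, infinitely many analytic plants with the same linearization have the same minimum-energy value function near the origin (see Section 7).

*Maximum hands-off control* minimizes the time during which the actuator is on [2,11]. For controllable linear plants with a nonsingular state matrix, Ikeda and Nagahara [8] proved that its value function is continuous and strictly convex. They later obtained continuity and convexity without nonsingularity [9]. One of their motivations was the sensitivity of the optimal value to the initial state.

Here we study its sensitivity to the plant. Which modelling errors leave the value function unchanged? A plant $\dot x=f(x)+g(x)u$ in $\mathbb R^n$ consists of $2n$ functions of $n$ variables, while the value function is a single one, so one expects many such errors. We prove that, for analytic plants with a controllable nonresonant linearization and a suitable horizon, there are none once the sign of the input and the direction of time are fixed. The data are the optimal values near the origin for one horizon. No control, trajectory, or linearization is assumed known.

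The closest results known to us are those of Hájek [5] and of Hautus and Olsder [6]. They identify a *linear* system from its minimum-time function or its reachable sets, which involve all horizons. Inverse optimal control [10] goes in the other direction and recovers a cost from a known plant.

Our proof borrows three ideas. The first is Neustadt's description of impulsive fuel-optimal control by the convex hull of a curve [12]. The second is the use of test functions from the theory of viscosity solutions [3]. The third is the use of rationally independent eigenvalues to separate Taylor coefficients, as in normal form theory [1] and inverse spectral theory [4]. The new observation is that an optimal control which starts at once and finishes early yields a *stationary* Hamilton–Jacobi equation for the finite-horizon value function, and that this one scalar equation determines a whole vector field.

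Section 2 fixes notation, and Section 3 states the problem and the assumptions. Section 4 establishes continuity of the value function, and Section 5 proves the main theorem. Section 6 deals with convexity. Section 7 gives examples, and Section 8 concludes.

## 2 Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $m$ for the Lebesgue measure. For a signal $u$ on $[0,T]$, $\|u\|_1$ and $\|u\|_\infty$ are the usual norms, and
$$\|u\|_0\triangleq m\{t\in[0,T]:u(t)\ne0\},$$
as in [9]. *Smooth* means $C^\infty$. The letter $C$ denotes constants that may change from line to line.

The exterior product $v_1\wedge\dots\wedge v_j$ vanishes exactly when the vectors are linearly dependent. A $C^1$ function $\psi$ *touches* a function $V$ *from below* at $\xi$ if $V-\psi$ has a local minimum at $\xi$.

We use Lyapunov's convexity theorem in the following form [7]. If $h$ is an integrable vector function on a measurable set $S\subset\mathbb R$ and $\rho:S\to[0,1]$ is measurable, then $\int_S\rho h=\int_Eh$ for some measurable $E\subset S$.

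**Definition 1.** A matrix $A\in\mathbb R^{n\times n}$ is *nonresonant* if its eigenvalues are simple and can be partitioned into groups $\Lambda_1,\dots,\Lambda_r$ such that, for each $j$:

1. $\Lambda_j$ has at least three elements, and they are linearly independent over $\mathbb Q$;
2. some $\mathbb Q$-linear map $\ell_j:\mathbb C\to\mathbb R$ equals $1$ on $\Lambda_j$ and is less than $1$ on the other eigenvalues.

A nonresonant matrix is nonsingular, and $n\ge3r\ge2r+1$. There are two main cases.

- All $n\ge3$ eigenvalues are independent over $\mathbb Q$, and $r=1$. This holds for almost every $A$.
- The eigenvalues are $\pm\lambda_1,\dots,\pm\lambda_l$, with $l\ge3$ and $\lambda_1,\dots,\lambda_l$ independent over $\mathbb Q$, and $r=2$. This is the generic spectrum of an undamped mechanical system with $l$ degrees of freedom.

## 3 Maximum Hands-off Control Problem

A *plant* is a system
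$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R,$$
with $f,g$ smooth near the origin and $f(0)=0$. Put $A\triangleq Df(0)$ and $B\triangleq g(0)$. For a horizon $T>0$, let $\mathcal U(\xi)$ be the set of controls with $\|u\|_\infty\le1$ that steer $x(0)=\xi$ to $x(T)=0$. The hands-off and $L^1$ value functions are
$$V(\xi)\triangleq\inf_{u\in\mathcal U(\xi)}\|u\|_0,\qquad V_1(\xi)\triangleq\inf_{u\in\mathcal U(\xi)}\|u\|_1 .$$
Neither changes when $g$ is replaced by $-g$.

**Problem 1.** Determine $(f,\pm g)$ from the values of $V$ near the origin.

**Assumption 1.** The matrix $A$ is nonresonant, and $(A,B)$ is controllable.

Define
$$\gamma(t)\triangleq e^{-At}B,\qquad \phi_p(t)\triangleq p^\top\gamma(t),\qquad \mathcal K\triangleq\operatorname{conv}\{\pm\gamma(t):0\le t\le T\}.$$
We call $p\in\mathbb R^n$ a *certificate* if $|\phi_p|\le1$ on $[0,T]$. A time $t\in[0,T]$ with $|\phi_p(t)|=1$ is then a *contact* of $p$, and $\phi_p(t)$ is its *sign*. A certificate is *early* if
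$$\phi_p(0)=1,\qquad\dot\phi_p(0)<0,\qquad|\phi_p(T)|<1 .$$
If $(A,B)$ is controllable, then $\mathcal K$ is the unit ball of the norm
$$N(\xi)\triangleq\min\Big\{\sum_i|a_i|:\ \xi=\sum_ia_i\gamma(t_i),\ t_i\in[0,T]\Big\}=\max_{p\text{ certificate}}p^\top\xi .$$
This is the impulsive cost of [12].

**Lemma 1.** *Under Assumption 1 there is $T_0>0$, depending only on $A$, such that the following hold for $T<T_0$.*

*(a) Some early certificate $p_0$ has $0$ as its only contact.*

*(b) Some certificate $p$ has $T$ as its only contact, and $\dot\phi_p(T)\ne0$.*

*(c) There are signs $\sigma_1,\dots,\sigma_r$ and a nonempty open set of $(s_1,\dots,s_r)\in(0,T)^r$ with the following property. The early certificates with $\phi_p(s_j)=\sigma_j$ for all $j$ span the orthogonal complement of the $2r$ vectors $A\gamma(s_j)$, $\gamma(s_j)-\sigma_jB$.*

*(d) For all $s$ in some open subinterval of $(0,T)$, the certificates with $\phi_p(s)=1$ span the orthogonal complement of $A\gamma(s)$.*

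*If $A$ has an eigenvalue with positive real part, then (a) holds for every $T>0$.*

**Proof.** The proof is given in Appendix A. ∎

**Assumption 2.** One of the following holds.

- **(H1)** $T<T_0$.
- **(H2)** The eigenvalues of $A$ are independent over $\mathbb Q$, one of them has positive real part, and
$$\pm e^{As}\ne I+\kappa A\quad\text{for all }s>0,\ \kappa\in\mathbb R. \tag{1}$$

Condition (H2) does not restrict $T$. Condition (1) holds if $A$ has three distinct real eigenvalues, because a line meets the graph of an exponential at most twice. It also holds for almost every $A$. Indeed, the roots of $\pm e^{\lambda s}=1+\kappa\lambda$ are isolated, so the exceptional spectra lie in countably many families with at most two real parameters, whereas $n\ge3$.

## 4 Continuity of Value Function

We first extend the $L^0$–$L^1$ equivalence and the continuity theorem of [8] locally to nonlinear plants.

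For $\|u\|_1$ small, let $x$ be the trajectory with $x(T)=0$, and put $\Xi(u)\triangleq x(0)$. Gronwall's inequality gives $\|x(t)\|\le C\|u\|_1$. The map $\Xi$ is $C^1$ near $0\in L^1$, with
$$D\Xi(u)w=-\int_0^TM(t)^{-1}g(x(t))\,w(t)\,dt, \tag{2}$$
where $\dot M=(Df(x)+uDg(x))M$ and $M(0)=I$. Since $M^{-1}g(x)=\gamma+O(\|u\|_1)$, we have
$$\Big\|\Xi(v)-\Xi(u)+\int_0^T\gamma\,(v-u)\,dt\Big\|\le C(\|u\|_1+\|v\|_1)\|v-u\|_1 . \tag{3}$$
Because the plant is affine in $u$, the map $\Xi$ is also weak\* continuous on the controls with $\|u\|_\infty\le1$ and $\|u\|_1$ small.

**Theorem 1.** *Let $(A,B)$ be controllable. Then, near the origin, the infimum $V_1$ is attained, $V=V_1$, this function is Lipschitz continuous, and*
$$V(\xi)=N(\xi)+O(\|\xi\|^2). \tag{4}$$

**Proof.** First, we show how to correct an initial state. If $\|u\|_\infty\le1$, and $\|u\|_1$ and $\eta\in\mathbb R^n$ are small, then there is $v$ with
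$$\|v\|_\infty\le1,\qquad\Xi(v)=\Xi(u)+\eta,\qquad m\{v\ne u\}\le C\|\eta\|. \tag{5}$$
The set $S=\{|u|\le1/2\}$ has measure at least $T/2$. For $p\ne0$ the function $\phi_p$ has finitely many zeros in $[0,T]$. By compactness of the unit sphere, $\int_S\gamma\gamma^\top$ is therefore bounded below by a positive multiple of $I$ that does not depend on $S$.

Hence some $w$ supported in $S$ satisfies $\int\gamma w=-\eta$ and $\|w\|_\infty\le C\|\eta\|\le1/2$. By Lyapunov's theorem on $\{w>0\}$ and on $\{w<0\}$, we may make $w$ take only the values $0,\pm1/2$, without changing $\int\gamma w$ or $\|w\|_1$. Then $\|w\|_0\le C\|\eta\|$. By (3), $\Xi(u+w)$ is within $\|\eta\|/2$ of $\Xi(u)+\eta$. Repeating this step with the remaining error and summing a geometric series gives (5).

Taking $u=0$ in (5) gives $V_1\le V\le C\|\xi\|$. Weak\* compactness shows that $V_1$ is attained, and (5) shows that it is Lipschitz. An $L^1$-optimal control for $\xi$ is a weak\* limit of controls $u_j$ with values in $\{0,\pm1\}$ and the same $L^1$ norm. By (5),
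$$V(\xi)\le\|u_j\|_0+C\|\Xi(u_j)-\xi\|\to V_1(\xi).$$
Thus $V=V_1$.

Next, (3) gives $N(\Xi(u))\le\|u\|_1+C\|u\|_1^2$, which yields the lower bound in (4). For the upper bound, write $\xi=\sum a_i\gamma(t_i)$ with $\sum|a_i|=N(\xi)$. Choose disjoint intervals in $[0,T]$ of lengths $|a_i|$, within distance $N(\xi)$ of the respective $t_i$. Let $u=-\operatorname{sgn}a_i$ on them and $u=0$ elsewhere. Then $\|u\|_0=N(\xi)$ and $\Xi(u)=\xi+O(\|\xi\|^2)$, so (5) finishes the proof. ∎

## 5 Identifiability from Value Function

In this section, $(\tilde f,\tilde g)$ is a second plant with its own horizon $\tilde T$, and a tilde marks the objects attached to it. We do not impose Assumption 1 or 2 on it. We begin with the linearization.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\tilde V(\xi)=V(\xi)+o(\|\xi\|)$. Then $(\tilde A,\tilde B)$ is controllable, $\tilde{\mathcal K}=\mathcal K$, and $\tilde A=cA$ for some real $c\ne0$. If $c>0$, then $\tilde B=\pm B$, and in case (H1) also $c\tilde T=T$.*

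**Proof.** Since $\tilde V(\xi)=O(\|\xi\|)$, estimate (3) places every small $\xi$ within $O(\|\xi\|^2)$ of the span of $\tilde\gamma$. So $(\tilde A,\tilde B)$ is controllable. By (4), $\tilde N=N$ and $\tilde{\mathcal K}=\mathcal K$.

The set $\mathcal K$ is not a polytope. Otherwise, as $n\ge3$, it would have a vertex $\gamma(s)$ with $0<s<T$. The normal cone at this vertex would have dimension $n$, yet be orthogonal to $\dot\gamma(s)\neq0$.

So $\mathcal K$ has infinitely many extreme points, and each lies on both $\pm\gamma([0,T])$ and $\pm\tilde\gamma([0,\tilde T])$. After changing the sign of $\tilde g$ if necessary, the analytic arcs $\gamma$ and $\tilde\gamma$ have infinitely many common points. Since $\dot\gamma$ never vanishes, $\tilde\gamma(t)=\gamma(\vartheta(t))$ on some interval, with $\vartheta$ analytic and nonconstant. Differentiation gives
$$\tilde A\tilde\gamma(t)=\dot\vartheta(t)A\tilde\gamma(t).$$
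Thus $\dot\vartheta(t)$ is an eigenvalue of $A^{-1}\tilde A$, and so is a constant $c\neq0$. Because $\tilde\gamma$ spans $\mathbb R^n$, we get $\tilde A=cA$ and $\tilde\gamma(t)=\gamma(t_0+ct)$ for some $t_0$.

Let $c>0$. The points $\pm\gamma(t)$, $t\in\mathbb R$, are all distinct, since $e^{At}=\pm I$ with $t\neq0$ would make the eigenvalues commensurate. By Lemma 1(a), $B$ is an extreme point of $\mathcal K$, and $\gamma(-h)\notin\mathcal K$ for small $h>0$. So the interval $[t_0,t_0+c\tilde T]$ contains $0$ and no small negative number, which means $t_0=0$. In case (H1), the same argument with Lemma 1(b) gives $c\tilde T=T$. ∎

The next lemma is the stationary Hamilton–Jacobi equation mentioned in the introduction.

**Lemma 3.** *Consider any plant with controllable linearization that has a certificate $p_0$ as in Lemma 1(a), and let $p$ be an early certificate. Then there is $\delta>0$ with the following property. If $\psi$ touches $V$ from below at $\xi$, and*
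$$0<\varepsilon<\delta,\qquad\|\xi/\varepsilon-B\|<\delta,\qquad\|\nabla\psi(\xi)-p\|<\delta,$$
*then*
$$\nabla\psi(\xi)^\top\big(f(\xi)-g(\xi)\big)=-1. \tag{6}$$

**Proof.** Put $q=\nabla\psi(\xi)$, and let $u$ be $L^1$-optimal for $\xi$. Since $V(\Xi(v))\le\|v\|_1$, with equality at $v=u$, the control $u$ locally minimizes $\|v\|_1-\psi(\Xi(v))$ subject to $\|v\|_\infty\le1$. By (2) and convexity of the $L^1$ norm, for almost every $t$ the value $u(t)$ minimizes $|v|+\theta(t)v$ over $v\in[-1,1]$, where
$$\theta\triangleq q^\top M^{-1}g(x),\qquad\dot\theta=q^\top M^{-1}(Dg\,f-Df\,g)(x).$$
Hence $u=-1$ where $\theta>1$, and $u=0$ where $|\theta|<1$.

Since $\|u\|_1=O(\varepsilon)$, the function $\theta$ tends to $\phi_p$ in $C^1[0,T]$ as $\delta\to0$. Fix $\tau\in(0,T)$ such that $\phi_p>0$ and $\dot\phi_p<0$ on $[0,\tau]$. For small $\delta$, the function $\theta$ has the same two properties, and $u=0$ near $T$.

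We claim that $\theta(0)>1$. Otherwise $u=0$ on $(0,\tau]$. With $\mu\triangleq\max_{[\tau,T]}|\phi_{p_0}|<1$, equations (3) and (4) then give
$$p_0^\top\xi\le\mu N(\xi)+O(\varepsilon^2).$$
This is impossible for small $\delta$, since $p_0^\top B=N(B)=1$.

Thus $u=-1$ on an initial interval and $u=0$ on a final interval. Extend $u$ by $-1$ before time $0$ and by $0$ after time $T$, and extend its trajectory $x$ accordingly. For small $h$ *of either sign*, the control $u(\cdot+h)$ belongs to $\mathcal U(x(h))$ and has $L^1$ norm $V(\xi)-h$. Therefore
$$\psi(x(h))-\psi(\xi)\le V(x(h))-V(\xi)\le-h .$$
Letting $h\to0$ from both sides gives (6). ∎

We now compare equation (6) for the two plants.

**Lemma 4.** *In the setting of Lemma 2, let $c>0$ and $\tilde B=B$. Put $F=f-g$ and $\tilde F=\tilde f-\tilde g$. Suppose that, for some $d\ge1$,*
$$F-\tilde F=X+O(\|x\|^{d+1}),\qquad\tilde V-V=o(\|\xi\|^{d+1}),$$
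*where $X$ is a homogeneous polynomial map of degree $d$. Let $p$ be an early certificate with $|\phi_p(c\tilde T)|<1$, and let $s_1,\dots,s_r$ be contacts of $p$. Then*
$$p^\top X\Big(B+\sum_ja_j\gamma(s_j)\Big)=0\quad\text{for all }a\in\mathbb R^r. \tag{7}$$

**Proof.** The two plants have the same certificates, and $\tilde\phi_p(t)=\phi_p(ct)$. So $p$ is early for both. The only maximizer of $p_0^\top\xi$ on $\mathcal K$ is $B$, and the points $\pm\gamma(t)$ are distinct. So $0$ is the only contact of $p_0$ for both plants, and Lemma 3 applies to both.

As (7) is polynomial in $a$, we may assume that each $a_j$ is small and has the sign of $\phi_p(s_j)$. Then $\xi_0\triangleq B+\sum a_j\gamma(s_j)$ satisfies
$$N(\xi_0-tB)=p^\top\xi_0-t,\qquad0\le t\le1. \tag{8}$$
Let $\Phi_h$ be the flow of $F$, and fix a small $\beta>0$. For small $\varepsilon>0$ and $0\le h\le\beta\varepsilon$, define
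$$\psi(\zeta)\triangleq p^\top\zeta-\varepsilon^{-1}\|\zeta-\varepsilon\xi_0\|^2,\qquad
J(h)\triangleq\min_{\|\zeta-\varepsilon\xi_0\|\le\varepsilon}\big[V(\Phi_h\zeta)-\psi(\zeta)\big].$$
Define $\tilde J$ with $\tilde V$ in place of $V$, but with the *same* flow $\Phi_h$. Both functions are Lipschitz, and
$$\sup_h|\tilde J(h)-J(h)|=o(\varepsilon^{d+1}). \tag{9}$$

First, we locate the minimizers. We have $\Phi_h\zeta=\zeta-hB+O(\varepsilon^2)$ and $N(\xi)\ge p^\top\xi$. By (4), the bracket is at least
$$-h+\varepsilon^{-1}\|\zeta-\varepsilon\xi_0\|^2-C\varepsilon^2 .$$
By (8), it is at most $-h+C\varepsilon^2$ at $\zeta=\varepsilon\xi_0$. So every minimizer satisfies $\zeta=\varepsilon\xi_0+O(\varepsilon^{3/2})$, and is interior. Consequently $\psi\circ\Phi_{-h}$ touches $V$ from below at $\xi=\Phi_h\zeta$, with a gradient $q$, where
$$\xi=\varepsilon\xi_0-hB+O(\varepsilon^{3/2}),\qquad q=p+O(\varepsilon^{1/2}). \tag{10}$$
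The same holds for $\tilde V$, with a point $\tilde\xi$ and a gradient $\tilde q$. If $a$, $\beta$ and $\varepsilon$ are small, the hypotheses of Lemma 3 are met in both cases.

Next, we differentiate. For $h'$ near $h$ we have $J(h')\le V(\xi)-\psi(\Phi_{-h'}\xi)$, with equality at $h'=h$. Hence $J'(h)=q^\top F(\xi)$ wherever the derivative exists, and likewise $\tilde J'(h)=\tilde q^\top F(\tilde\xi)$. Lemma 3 now gives, for almost every $h$,
$$J'(h)=-1,\qquad\tilde J'(h)=-1+\tilde q^\top(F-\tilde F)(\tilde\xi).$$
By (10), the increment of $\tilde J-J$ over $[0,\beta\varepsilon]$ is
$$\varepsilon^{d+1}\Big(\int_0^\beta p^\top X(\xi_0-tB)\,dt+o(1)\Big).$$
By (9) the integral vanishes. Dividing by $\beta$ and letting $\beta\to0$ gives $p^\top X(\xi_0)=0$. ∎

Equation (7) involves only some components of $X$, and only on a set that may have low dimension. Nonresonance makes this sufficient.

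**Lemma 5.** *Let Assumption 1 hold, let $X$ be a homogeneous polynomial map, and let $\sigma_1,\dots,\sigma_r$ be signs. Suppose that*
$$X\Big(B+\sum_ja_j\gamma(s_j)\Big)\wedge\bigwedge_{j=1}^r\Big[A\gamma(s_j)\wedge\big(\gamma(s_j)-\sigma_jB\big)\Big]=0 \tag{11}$$
*for all $a\in\mathbb R^r$ and all $s$ in a nonempty open subset of $\mathbb R^r$. Then $X=0$.*

**Proof.** Choose complex coordinates in which $A=\operatorname{diag}(\lambda_i)$ and $B=(1,\dots,1)^\top$. Each component of (11) is a finite sum
$$\sum_\mu c_\mu(a)e^{-\mu_1s_1-\dots-\mu_rs_r},$$
where the $\mu_j$ are integer combinations of the eigenvalues. Distinct exponentials are linearly independent, so every $c_\mu$ vanishes. Therefore (11) remains true if each $\gamma(s_j)$ is replaced by the vector $(e^{L_j(\lambda_i)})_{i=1}^n$, for any $\mathbb Q$-linear maps $L_j:\mathbb C\to\mathbb C$.

Let $z\in\mathbb C^n$ have no zero entry. Let $z^j$ agree with $z$ on the indices of $\Lambda_j$ and vanish elsewhere. Since $\Lambda_j$ is independent over $\mathbb Q$, we can choose $L_j$ with $e^{L_j(\lambda_i)}=z_i$ for $\lambda_i\in\Lambda_j$. Then
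$$e^{-\tau}\big(e^{(L_j+\tau\ell_j)(\lambda_i)}\big)_{i=1}^n\to z^j\quad\text{as }\tau\to\infty .$$
Use the maps $L_j+\tau\ell_j$ and $a_j=e^{-\tau}$ in (11), multiply by $e^{-2r\tau}$, and let $\tau\to\infty$. We obtain
$$X(a_0B+z)\wedge\bigwedge_{j=1}^r\big[Az^j\wedge z^j\big]=0 \tag{12}$$
with $a_0=1$. By homogeneity and continuity, (12) holds for all $a_0\in\mathbb C$ and $z\in\mathbb C^n$.

Take $x\in\mathbb C^n$ with distinct entries and an index $i$. Put $a_0=x_i$ and $z=x-x_iB$. Each $z^j$ has at least two nonzero entries, so the $2r$ vectors $z^j,Az^j$ are linearly independent. By (12), $X(x)$ lies in their span. They all have $i$-th entry zero, so $X_i(x)=0$. Such points $x$ are dense and $i$ is arbitrary, so $X=0$. ∎

We can now prove the main result.

**Theorem 2.** *Let $(f,g)$ and $T$ satisfy Assumptions 1 and 2, and let $k\ge1$ be an integer. Let $(\tilde f,\tilde g)$ be any plant, with any horizon $\tilde T$, such that*
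$$\tilde V(\xi)=V(\xi)+o(\|\xi\|^{k+1}).$$
*Then $\tilde A=cA$ for some real $c\ne0$. If $c>0$, then for one choice of the sign*
$$\tilde f(x)=f(x)+O(\|x\|^{k+1}),\qquad\tilde g(x)=\pm g(x)+O(\|x\|^{k+1}). \tag{13}$$
*Conversely, (13) and $\tilde T=T$ imply $\tilde V(\xi)=V(\xi)+O(\|\xi\|^{k+1})$.*

**Proof.** Lemma 2 gives $\tilde A=cA$. Let $c>0$, and choose the sign of $\tilde g$ so that $\tilde B=B$. It is enough to prove
$$(f-g)-(\tilde f-\tilde g)=O(\|x\|^{k+1}).$$
The same statement for the plants $(f,-g)$ and $(\tilde f,-\tilde g)$ then gives (13).

Suppose instead that the first nonzero Taylor term $X$ of this difference has degree $d\le k$. Since $\tilde B=B$, we have $d\ge1$, and Lemma 4 applies.

*Case (H1).* Here $c\tilde T=T$, so (7) holds for all the certificates in Lemma 1(c). Hence $X(B+\sum a_j\gamma(s_j))$ lies in the span of the vectors $A\gamma(s_j)$ and $\gamma(s_j)-\sigma_jB$. This gives (11), and Lemma 5 gives $X=0$, a contradiction.

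*Case (H2).* Here we take $r=1$. Let $\mathcal F$ be the set of certificates with $p^\top B=1$. It is compact and convex, has dimension $n-1$, and contains $p_0$ in its relative interior. Let $\mathcal O$ be the set of early certificates on the relative boundary of $\mathcal F$. It is open in that boundary.

The set $\mathcal O$ is not empty. Since $n\ge3$, there is $q\ne0$ with $\phi_q(0)=\phi_q(T)=0$ and $\dot\phi_q(0)\le0$. The ray from $p_0$ in the direction $q$ leaves $\mathcal F$ at a point of $\mathcal O$. Hence the cone
$$\mathcal C\triangleq\{tp:t>0,\ p\in\mathcal O\}$$
has positive $(n-1)$-dimensional Hausdorff measure. We reach a contradiction by showing that this measure is zero.

Each $p\in\mathcal O$ has a contact $s\in(0,T)$, since otherwise it would lie in the relative interior of $\mathcal F$. If this contact has sign $\sigma$, then $p$ belongs to
$$\mathcal L(s,\sigma)\triangleq\{A\gamma(s),\ \gamma(s)-\sigma B\}^\perp .$$
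This space has dimension $n-2$. Indeed, a dependence between the two vectors would give $(I+\kappa A-\sigma e^{As})B=0$ for some $\kappa$, which contradicts (1) by controllability.

First, consider the $p\in\mathcal O$ with $|\phi_p(c\tilde T)|=1$. They lie in at most two proper faces of $\mathcal F$. If such a face meets $\mathcal O$, so does its relative interior. A contact at a relative interior point of a face is a contact, with the same sign, throughout the face. So each of these faces lies in a single $\mathcal L(s,\sigma)$.

Next, consider the remaining $p\in\mathcal O$, to which Lemma 4 applies. Since $X\neq0$, Lemma 5 gives, for each sign $\sigma$, a number $a_\sigma$ such that the analytic function
$$s\mapsto X(B+a_\sigma\gamma(s))\wedge A\gamma(s)\wedge(\gamma(s)-\sigma B)$$
has only finitely many zeros in $[0,T]$. If $p$ has a contact $s\in(0,T)$ of sign $\sigma$, then $p$ is orthogonal to all three factors, by (7). Unless $s$ is one of those zeros, $p$ thus lies in a subspace of dimension $n-3$ that depends smoothly on $s$.

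Altogether, $\mathcal C$ is covered by finitely many subspaces of dimension $n-2$ and by smooth images of manifolds of dimension $n-2$. Its $(n-1)$-dimensional measure is zero, which is the desired contradiction.

Finally, we prove the converse. We may take the plus sign in (13). Gronwall's inequality gives $\tilde\Xi(u)-\Xi(u)=O(\|u\|_1^{k+1})$. Apply an $L^1$-optimal control of either plant to the other, and use the Lipschitz continuity in Theorem 1. ∎

For analytic plants, Theorem 2 answers Problem 1 as follows. All equalities are understood near the origin.

**Corollary 1.** *Let $(f,g)$ be analytic and satisfy Assumptions 1 and 2.*

1. *An analytic plant with the same value function, for any horizon, equals $(f,\pm g)$ unless its state matrix is a negative multiple of $A$.*
2. *Up to the sign of the input, at most two analytic plants satisfying Assumptions 1 and 2 have the value function $V$.*
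3. *If $V$ is the value function of some linear plant, then $f(x)=Ax$ and $g(x)=B$.*

**Proof.** For the first statement, apply Theorem 2 for every $k$. For the second, note that among any three such plants, two have state matrices that are positive multiples of each other.

For the third, the linear plants $(\tilde A,\tilde B)$ and $(-\tilde A,e^{-\tilde A\tilde T}\tilde B)$ have the same value function, as one sees by replacing $u(t)$ with $u(\tilde T-t)$. One of the two has $c>0$, and the first statement applies to it. ∎

## 6 Convexity of Value Function

Continuity survives nonlinear terms by Theorem 1, but the convexity proved in [8] generally does not. Let $f_2$ denote the quadratic Taylor term of $f$.

**Theorem 3.** *Let Assumption 1 and (H1) hold. If $V$ is convex near the origin, then $Dg(0)B$ is a multiple of $AB$, and $f_2(\gamma(t))$ is a multiple of $A\gamma(t)$ for every $t$.*

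**Proof.** Convexity, $V(0)=0$, and (4) imply $V\ge N$ near the origin. Take $s$ as in Lemma 1(d). For small real $a$, let $u=-\operatorname{sgn}a$ on the interval of length $|a|$ centered at $s$, and $u=0$ elsewhere.

To first order in $a$, the trajectory with $x(T)=0$ equals $a\gamma(s-t)$ before this pulse, and moves linearly from $aB$ to $0$ during it. Variation of constants therefore gives
$$\Xi(u)=a\gamma(s)+a^2e^{-As}w(s)+O(|a|^3),$$
where
$$w(s)\triangleq\tfrac12Dg(0)B-\int_0^se^{At}f_2(\gamma(t))\,dt .$$
If $p$ is a certificate with $\phi_p(s)=1$, then
$$|a|\ge V(\Xi(u))\ge\big|a+a^2p^\top e^{-As}w(s)\big|-C|a|^3 .$$
Using both signs of $a$, we get $p^\top e^{-As}w(s)=0$. By Lemma 1(d), $w(s)$ is a multiple of $AB$ for $s$ in an interval, and hence for all $s$ by analyticity. Evaluating $w(0)$ and $\dot w$ gives the two claims. ∎

## 7 Examples

**A class of identifiable plants.** Let $f,g$ be any analytic maps with $f(0)=0$ and
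$$A=\operatorname{diag}(1,\sqrt2,-\sqrt3),\qquad B=(1,1,1)^\top .$$
Assumption 1 and (H2) hold. So for every $T>0$, the values of $V$ near the origin determine $(f,\pm g)$ among all analytic plants whose state matrix has positive trace.

**Minimum energy does not identify the plant.** For a controllable linear plant, the minimum of $\int_0^Tu^2dt$ over $\mathcal U(\xi)$ is $\xi^\top W^{-1}\xi$ near the origin, where $W=\int_0^T\gamma\gamma^\top dt$. Let $S\ne0$ be skew-symmetric, and let $\rho\not\equiv0$ be an analytic function with $\rho(0)=0$. The local change of coordinates
$$\Psi(x)=e^{\rho(x)WS}x$$
preserves this quadratic form. So the transformed plant has the same linearization and the same minimum-energy value function. It is a different plant, because a control that steers $\xi$ to the origin in the first plant steers $\Psi(\xi)$ to the origin in the second. Under Assumptions 1 and 2, the hands-off value function distinguishes the two.

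**A condition on the horizon is needed.** Let the plant be linear and controllable, with $A$ Hurwitz. As $T\to\infty$ we have $N(B)\to0$. So for large $T$ there is $\tau\in(0,T)$ such that no certificate has a contact in $[0,\tau]$.

The function $V$ is convex [8], and by (4) its subgradients at small $\xi$ are close to certificates. The minimum condition in the proof of Lemma 3 then shows that optimal controls vanish on $[0,\tau]$. Hence the different plant $(A,e^{-A\tau}B)$, with horizon $T-\tau$, has the same value function near the origin.

## 8 Conclusion

For a single-input analytic plant with a controllable nonresonant linearization, one maximum hands-off value function near the origin determines the drift and the input field, once the sign of the input and the direction of time are fixed. This holds for short horizons, and for all horizons under (H2). For smooth plants under the same conditions, a modelling error of degree $d$ is visible in the value function by order $d+1$. By Theorem 1, these results also hold for $L^1$-optimal control.

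We have not treated resonant spectra such as chains of integrators, dimensions one and two, or several inputs. We also leave open which nonlinear plants have a time-reversed partner.

## A Proof of Lemma 1

### A.1 Short horizons

By controllability, the functions $\phi_p$ are exactly the solutions of a scalar linear differential equation of order $n$ determined by $A$. In the variable $\tau=t/T$, this equation tends to $\phi^{(n)}=0$ as $T\to0$. So the space of functions $\tau\mapsto\phi_p(T\tau)$ has a basis that converges to $1,\tau,\dots,\tau^{n-1}$ in $C^2[0,1]$.

Let $P$ be a polynomial of degree less than $n$ with $|P|\le1$ on $[0,1]$. Suppose that $|P|=1$ at exactly $e$ endpoints, where $P'\ne0$, and at exactly $j$ interior points, where $P''\ne0$. Suppose also that $e+2j\le n$.

Consider the values at these $e+j$ points and the derivatives at the interior ones. By Hermite interpolation, these $e+2j$ functionals are independent on the polynomials of degree less than $n$. They remain independent on the functions $\phi_p(T\,\cdot)$ for small $T$. So one such function, close to $P$ in $C^2$, has the same values of these functionals as $P$. The conditions on $P'$ and $P''$ ensure that $p$ is a certificate with exactly the corresponding contacts.

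Now fix such a $T$, and move the interior contact times slightly. The equations that prescribe the signs at the contacts, and zero derivatives at the interior ones, define an affine space of vectors $p$ that does not contain $0$. By the same nondegeneracy, a nonempty relatively open part of this space consists of certificates with exactly these contacts. This part has the same linear span as the whole affine space.

We apply this construction to four polynomials. The choice $P=1-\tau$ gives (a), and $P=\tau$ gives (b). The choice $P=4\tau(1-\tau)$ gives (d).

For (c), let $P(\tau)=Q(1-\beta\tau)$, where $Q$ is the Chebyshev polynomial of degree $r+1$ and $\beta$ is slightly less than $2$. Then $P(0)=1$, $P'(0)<0$, $|P(1)|<1$, and there are $r$ interior contacts, with $2r+1\le n$. The affine space is
$$\{p:\ p^\top B=1,\ \ p^\top\gamma(s_j)=\sigma_j,\ \ p^\top A\gamma(s_j)=0\ \text{ for all }j\},$$
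and its linear span is the space stated in (c).

### A.2 Unstable plants

Let $T>0$ be arbitrary. A certificate with $\phi_p(0)=1$ has $\dot\phi_p(0)\le0$. Suppose that equality holds for all such certificates.

Then $\sigma\dot\phi_p(t)\ge0$ at every contact $t$ of sign $\sigma$ of every certificate $p$. Equivalently, $p^\top A\,\sigma\gamma(t)\le0$. If $p^\top\xi=N(\xi)$, then $\xi$ is a nonnegative combination of these vectors $\sigma\gamma(t)$, so $p^\top A\xi\le0$. Hence the directional derivative of $N$ at every $\xi$ in the direction $A\xi$ is nonpositive, and $N(e^{At}\xi)$ is nonincreasing in $t$. This is impossible if $A$ has an eigenvalue with positive real part.

So some certificate has $\phi_p(0)=1$ and $\dot\phi_p(0)<0$. Choose $h>0$ with $\dot\phi_p<0$ on $[-h,0]$, and define $p_0$ by
$$\phi_{p_0}(t)=\phi_p(t-h)/\phi_p(-h).$$
This function equals $1$ at $t=0$, has negative derivative there, and has modulus less than $1$ on $(0,T]$. This proves (a). ∎
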